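\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}

\renewcommand{\phi}{\varphi}
\newcommand{\JTO}{\mathsf{JTO}}
\newcommand{\JNoC}{\mathsf{JNoC}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Kl}{\mathcal{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\ve}{\mathsf{e}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\wrd}[1]{\lfloor #1\rfloor}

\begin{document}

\title{A parity theorem for conflicting normative reasons,\\
with an application to the Protagoras paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The temporal deontic justification logic $\JTO$ forbids a reason to
conflict with itself, but is meant to let different reasons conflict. We
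ask which graphs of conflicts it allows. Suppose that the constant
specification is axiomatically appropriate, and that the syllogism scheme
$\sB$ and the exchange scheme $\sC$ each have one reason for all their
instances. We prove that an evidence function is then free of
self-conflicts exactly when its obligations are jointly satisfiable, or
some valuation that reads implication as equivalence is constant on the
obligations of each reason. Consequently, the possible conflict graphs are
either exactly the bipartite graphs or exactly the edgeless ones. In
particular, no three reasons can disagree pairwise, even on unrelated
matters. Neither $\sB$ nor $\sC$ can be omitted. Over all appropriate
specifications, the classes of graphs that occur are exactly the non-empty
classes closed under homomorphic preimages. We illustrate the results with
variants of the dispute between Protagoras and Euathlus.
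\end{abstract}

\section{Introduction}

In justification logic the box of modal logic is replaced by terms that
record why a formula holds \cite{Art01,AF19,KS19}. On the deontic reading
\cite{FP19}, the assertion $[t]\phi$ says that the reason $t$ makes $\phi$
obligatory. One attraction of this language is its treatment of dilemmas.
The axiom \emph{no conflicts}, $\neg([t]\phi\land[t]\neg\phi)$, requires
each reason to agree with itself, and appears to leave distinct reasons
free to disagree. Ghari \cite{Gha21} builds the logic $\JTO$ of
justification, time and obligation on this axiom, and analyzes the
Protagoras paradox by separating the obligations that come from a contract
from those that come from a verdict.

The strength of the axiom depends on the constant specification, which
assigns reasons to logical axioms. It is shown in \cite[Section~6]{Gha21}
that two reasons can conflict if no axiom has a normative constant. At the
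other end are the \emph{axiomatically appropriate} specifications, in which
every axiom has a constant. The closest earlier work on these is due to
Faroldi, Ghari, Lehmann and Studer \cite{FGLS21} (see also the extended
version \cite{FGLS22}). They prove that a sum operation on reasons excludes
all conflicts. For the sum-free logic $\JNoC^-$, on which $\JTO$ is based,
they state that $[s]p\land[t]\neg p$ is satisfiable even with an
appropriate specification \cite[Remark~24]{FGLS21}. This depends on the
specification chosen: it fails if one constant justifies both $\bot\to p$
and $\bot\to\neg p$.

These results concern one conflict between two reasons. A body of norms has
many sources, however, and so we ask: \emph{which graphs can occur as graphs
of conflicts between reasons?} One might expect that a logic allowing one
edge allows every graph, since different edges may concern unrelated atoms.
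This turns out to be false. Suppose that the specification is appropriate
and that each of the schemes
\[
\sB:\ (q\to r)\to((p\to q)\to(p\to r)),\qquad
\sC:\ (p\to(q\to r))\to(q\to(p\to r))
\]
is \emph{uniform}, that is, has one reason for all its instances. Then
$\JTO$ proves
\begin{equation}\label{eq:triangle}
\neg\bigl([t_1]\phi\land[t_2]\neg\phi\ \land\ [t_2]\psi\land[t_3]\neg\psi
\ \land\ [t_3]\chi\land[t_1]\neg\chi\bigr)
\end{equation}
for all terms and formulas. Yet there are such specifications for which
every bipartite graph of conflicts is consistent.

The explanation is our main result, Theorem~\ref{thm:parity}, which
describes all normative evidence functions for these specifications. If the
obligations cannot all be met, there is only one way for every reason to
avoid contradicting itself. The formulas must be divided into two sides by
a valuation that reads $\to$ as the biconditional, and each reason must
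keep to one side. So the syntactic consistency condition of \cite{Gha21}
has a two-valued semantic equivalent. We also show that both schemes are
needed, and we determine all classes of conflict graphs that arise from
appropriate specifications when no uniformity is assumed.

Several classical ideas enter the argument. The interplay of $\phi$ with
$\phi\to\alpha$ comes from Curry's paradox \cite{Cur42}, and the reading of
implication as subtraction from Abelian logic \cite{MS89}. Counting
occurrences modulo two is Le\'sniewski's test for the equivalential
calculus \cite{Les29}. Decomposing two formulas in parallel is the method
of anti-unification \cite{Plo70}. The condition on cycles that we obtain is
Harary's notion of balance \cite{Har53}.

Sections~\ref{sec:language} and~\ref{sec:evidence} recall the logic and
reduce consistency to a property of evidence. Section~\ref{sec:parity}
proves the parity theorem, and Section~\ref{sec:graphs} applies it to
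conflict graphs. Section~\ref{sec:weak} treats weaker specifications.
Section~\ref{sec:protagoras} returns to Protagoras and Euathlus.

\section{Language and axioms}\label{sec:language}

We recall what is needed from \cite{Gha21}. There are countably infinite
sets of atoms, justification constants and justification variables.
Normative terms, which we also call \emph{reasons}, are given by
$t::=c\mid x\mid \ddagger t\mid t\cdot t$. The set $\Fm$ of formulas is
built from atoms and $\bot$ using $\to$, the operators of linear temporal
logic with past, epistemic assertions $[t]_j\phi$, and normative assertions
$[t]^\Ob_j\phi$, where $j$ is an agent. We fix an agent $i$ and write
$[t]\phi$ for $[t]^\Ob_i\phi$. The permission $\langle t\rangle\phi$
abbreviates $\neg[t]\neg\phi$. Implication associates to the right.

As in \cite{Gha21,FGLS21}, the formula $\neg\phi$ is $\phi\to\bot$. Our
proofs depend on this convention, and we make no claim about languages with
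primitive negation. A formula is \emph{prime} if it is neither $\bot$ nor
an implication. Boolean valuations treat prime formulas as atoms. A formula
is \emph{propositional} if it is built from atoms and $\bot$ by $\to$.

The axioms of $\JTO$ are all tautologies, the temporal axioms, the axioms
of the Logic of Proofs for epistemic assertions, and, for each agent, the
following.
\begin{itemize}
\item $[s](\phi\to\psi)\to[t]\phi\to[s\cdot t]\psi$ \hfill(application)
\item $[t]\phi\to\langle t\rangle\phi$ \hfill(no conflicts)
\item $[\ddagger t]([t]\phi\to\phi)$ \hfill(obligated factivity)
\end{itemize}
The rules are modus ponens and temporal necessitation. About the temporal
part we use only its soundness over $\mathbb N$. About the epistemic axioms
we use only that they become tautologies when $[t]_j\phi$ is read as $\phi$.

A \emph{constant specification} $\CS$ is a set of formulas, each consisting
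of an axiom preceded by a non-empty string of justification operators with
constant terms. The operators in a string are all epistemic or all
normative, and deleting the first of two or more operators again gives a
member of $\CS$. The logic $\JTO_\CS$ has the members of $\CS$ as further
axioms. A set of formulas is \emph{consistent} if $\JTO_\CS$ refutes no
finite conjunction of its members.

We call $\CS$ \emph{(axiomatically) appropriate} if, for every agent, each
axiom has an epistemic and a normative constant in $\CS$, and each member
of $\CS$ has a further constant of its own kind. Any set of assertions
$[c]\phi$, with $\phi$ a tautology, that leaves infinitely many constants
unused has an \emph{appropriate closure}. To form it, reserve a separate
unused constant $d_\psi$ for each formula $\psi$, and add all the
assertions that appropriateness requires, always justifying $\psi$ by
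$d_\psi$.

A \emph{scheme} is a propositional tautology, and its \emph{instances}
result from substituting arbitrary formulas for its atoms. Besides $\sB$
and $\sC$ we use the scheme $\sI$, which is $p\to p$.

\begin{definition}
For a set $\Sigma$ of schemes, choose distinct constants $c_\sigma$,
$\sigma\in\Sigma$, leaving infinitely many unused. Then $\CS_\Sigma$ is the
appropriate closure of
$\{[c_\sigma]\phi\mid\sigma\in\Sigma,\ \phi\text{ an instance of }\sigma\}$.
\end{definition}

\section{Evidence}\label{sec:evidence}

\begin{definition}
An \emph{assignment} for $\CS$ is a map $\Ev$ from reasons to sets of
formulas such that
\begin{enumerate}
\item $\phi\in\Ev(c)$ whenever $[c]\phi\in\CS$;
\item if $\phi\to\psi\in\Ev(s)$ and $\phi\in\Ev(t)$, then
$\psi\in\Ev(s\cdot t)$;
\item $[t]\phi\to\phi\in\Ev(\ddagger t)$ for all $t$ and $\phi$.
\end{enumerate}
It is \emph{conflict-free} if no $\Ev(t)$ contains a formula together with
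its negation.
\end{definition}

The conflict-free assignments are the normative evidence functions of
\cite[Section~4]{Gha21}, taken at one state. For a set $\Delta$ of
assertions $[t]\phi$, let $\Ev_\Delta$ be the least assignment with
$\phi\in\Ev_\Delta(t)$ for all $[t]\phi\in\Delta$. A scheme is
\emph{uniform} in $\CS$ if some $\Ev_\emptyset(t)$ contains all its
instances. Thus every member of $\Sigma$ is uniform in $\CS_\Sigma$.

Call $\Delta$ \emph{basic} if its members have the form $[x]\phi$ with $x$
a variable. In this case $\Ev_\Delta$ can be computed by recursion on
terms. On variables it is given by $\Delta$. On constants and terms
$\ddagger t$ it is given by clauses 1 and 3, and so agrees with
$\Ev_\emptyset$. On applications it contains just what clause 2 requires.

\begin{lemma}\label{lem:consistent}
Let $\CS$ be any constant specification. Then $\JTO_\CS$ is consistent, and
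a set $\Delta$ of assertions $[t]\phi$ is consistent iff $\Ev_\Delta$ is
conflict-free.
\end{lemma}
\begin{proof}
Evaluate formulas over $\mathbb N$, with any valuation of the atoms,
reading each justification assertion as its body. All axioms and members of
$\CS$ are then true at all times, and the rules preserve this. Hence the
logic is consistent.

If $\phi\in\Ev_\Delta(t)$, then $[t]\phi$ follows from $\Delta$. So
$\Ev_\Delta$ is conflict-free when $\Delta$ is consistent. Conversely, let
$\Ev_\Delta$ be conflict-free. Change one clause of the evaluation above: a
normative assertion $[t]\phi$ of agent $i$ is true, at any time, iff
$\phi\in\Ev_\Delta(t)$. The normative axioms for $i$ hold by the conditions
on $\Ev_\Delta$, and the other axioms hold as before. Members of $\CS$ hold
by clause 1 and induction on the length of the prefix. Thus all theorems
and all members of $\Delta$ are true at all times. \qed
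\end{proof}

\section{The parity theorem}\label{sec:parity}

\begin{definition}
A \emph{parity} is a map $\pi:\Fm\to\mathbb Z/2$ with $\pi(\bot)=1$ and
$\pi(\phi\to\psi)=\pi(\phi)+\pi(\psi)$. It \emph{grades} an assignment
$\Ev$ if it is constant on each set $\Ev(t)$.
\end{definition}

A parity may be chosen freely on prime formulas. If $0$ is read as truth,
it is a valuation that interprets $\to$ as the biconditional.

\begin{theorem}[Parity]\label{thm:parity}
Let $\CS$ be appropriate, with $\sB$ and $\sC$ uniform. An assignment $\Ev$
for $\CS$ is conflict-free iff at least one of the following holds:
\begin{enumerate}
\item some Boolean valuation satisfies $\bigcup_t\Ev(t)$;
\item some parity grades $\Ev$.
\end{enumerate}
\end{theorem}

Either condition is sufficient, since Boolean valuations and parities both
give different values to $\phi$ and $\neg\phi$. For the converse, fix for
the rest of this section an assignment $\Ev$ for which condition 1 fails.
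By compactness there are $\phi_1,\dots,\phi_n\in\bigcup_t\Ev(t)$ such that
$\phi_1\to\dots\to\phi_n\to\psi$ is a tautology for every $\psi$. Since
$\CS$ is appropriate,
\begin{equation}\label{eq:total}
\text{every formula belongs to some }\Ev(t).
\end{equation}
We shall associate an Abelian group with $\Ev$. If $\bot$ is not divisible
by two in this group, we obtain a parity. If it is, we obtain a reason that
conflicts with itself.

\paragraph{\textbf{Pairs with a common reason}.}

The letters $a,b,c,d$ range over pairs of formulas, with $\to$ acting
coordinatewise. We write $\hat\phi$ for the \emph{diagonal} pair
$(\phi,\phi)$. Put
\[
R=\{(\phi,\psi)\mid \phi,\psi\in\Ev(t)\text{ for some }t\},
\qquad a\le b\ \text{ iff }\ a\to b\in R.
\]
The set $R$ is symmetric. It is closed under modus ponens on pairs, because
the same term $s\cdot t$ serves in both coordinates. By uniformity it
contains every result of substituting pairs for the atoms of $\sB$ or
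$\sC$. By \eqref{eq:total} it contains all diagonal pairs, so that
$\hat\phi\le\hat\psi$ for all $\phi$ and $\psi$.

\begin{lemma}\label{lem:pairs}
The following hold for all pairs.
\begin{enumerate}
\item The relation $\le$ is transitive, and
$a\to b\le(b\to c)\to a\to c$.
\item If $a\le b$, then $c\to a\le c\to b$ and $b\to c\le a\to c$.
\item If $a_1\to\dots\to a_n\to b\in R$, this remains true after any
permutation of $a_1,\dots,a_n$.
\item If $a\in R$ and $b\le c$, then $a\to b\le c$.
\item If $a,b\in R$, then $a\to b\to c\le c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Transitivity and the first half of 2 follow from $\sB$. Applying $\sC$ to
$\sB$ gives the inequality in 1, and hence the second half of 2. For 3, the
scheme $\sC$ gives $a_k\to a_{k+1}\to d\le a_{k+1}\to a_k\to d$, and by 2
we may prefix $a_1,\dots,a_{k-1}$ to both sides. For 4, we have
$(a\to b)\to a\to c\in R$ by 2. Move $a$ to the front and detach it. For 5,
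start from $(a\to b\to c)\to b\to a\to c\in R$, move $a$ and $b$ to the
front, and detach both. \qed
\end{proof}

Call a pair $a$ \emph{tame} if $\hat\bot\le a$ or $a\le\hat\bot$. Since $R$
is symmetric, so is the set of tame pairs. Let $\sim$ be the equivalence
relation on formulas that it generates. If $\hat\bot\le a$, then
$\hat\bot\le\hat\chi\to\hat\bot\le\hat\chi\to a$. If $a\le\hat\bot$, then
$\hat\chi\to a\le\hat\chi\to\hat\bot\le\hat\bot$. Hence
\begin{equation}\label{eq:prefix}
\phi\sim\psi\quad\text{implies}\quad\chi\to\phi\ \sim\ \chi\to\psi.
\end{equation}

Say that a formula $\alpha$ \emph{loops} if $(\phi,\phi\to\alpha)\in R$ for
some $\phi$. Thus $\Ev$ is conflict-free iff $\bot$ does not loop.

\begin{lemma}\label{lem:loop}
The following hold for all formulas.
\begin{enumerate}
\item $(\eta\to\eta\to\delta)\to\delta$ loops.
\item If $\alpha$ loops and $\alpha\sim\gamma$, then $\gamma$ loops.
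\item If $\eta\to\zeta\to\eta\to\zeta\to\gamma$ loops, then $\gamma$ loops.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, put $\chi=\eta\to\delta$, $\zeta=\eta\to\chi$ and $a=(\eta,\zeta)$.
Since $\hat\chi\le\hat\delta$, the set $R$ contains
\[
(a\to\hat\chi)\to(a\to\hat\delta)
=\bigl(\zeta\to\chi,\ (\zeta\to\chi)\to(\zeta\to\delta)\bigr).
\]
So $\zeta\to\delta$ loops. For the other items we first show that
\begin{equation}\label{eq:step}
\text{if $\alpha$ loops and $(\alpha,\beta)\le(\beta,\gamma)$, then
$\gamma$ loops.}
\end{equation}
Let $a=(\phi,\phi\to\alpha)\in R$. By Lemma~\ref{lem:pairs}(4), $R$
contains $(a\to(\alpha,\beta))\to(\beta,\gamma)$. This pair equals
$(\psi,\psi\to\gamma)$ for $\psi=(\phi\to\alpha)\to\beta$, which proves
\eqref{eq:step}.

For 2, we may assume that $(\alpha,\gamma)$ is tame. If
$\hat\bot\le(\alpha,\gamma)$, then $\hat\alpha\le(\alpha,\gamma)$, and we
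apply \eqref{eq:step} with $\beta=\alpha$. If $(\alpha,\gamma)\le\hat\bot$,
then $(\alpha,\gamma)\le\hat\gamma$, and we take $\beta=\gamma$.

For 3, put $\beta=\eta\to\zeta\to\gamma$ and $\alpha=\eta\to\zeta\to\beta$.
Then $(\alpha,\beta)=\hat\eta\to\hat\zeta\to(\beta,\gamma)\le(\beta,\gamma)$
by Lemma~\ref{lem:pairs}(5), and \eqref{eq:step} applies. \qed
\end{proof}

\paragraph{\textbf{Words of premises}.}

A \emph{word} is a finite sequence of formulas. The word with the single
letter $\phi$ is written $\wrd\phi$. For
$u=\wrd{\phi_1}\cdots\wrd{\phi_n}$, let $u\Rightarrow\delta$ be
$\phi_1\to\dots\to\phi_n\to\delta$. Put $u\approx v$ if
$(u\Rightarrow\delta)\sim(v\Rightarrow\delta)$ for every $\delta$. This
equivalence respects concatenation on the right because $\delta$ is
arbitrary, and on the left by \eqref{eq:prefix}.

\begin{lemma}\label{lem:words}
For all formulas $\phi,\psi,\chi,\eta$ and all words $u$:
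\begin{enumerate}
\item if $(\phi,\psi)\in R$, then $\wrd\phi\approx\wrd\psi$;
\item $\wrd\phi\,u\,\wrd{\phi\to\chi}\approx\wrd\psi\,u\,\wrd{\psi\to\chi}$
and $\wrd{\phi\to\chi}\,u\,\wrd\phi\approx\wrd{\psi\to\chi}\,u\,\wrd\psi$;
\item $\wrd{\eta\to\phi}\wrd{\phi\to\chi}\approx
\wrd{\eta\to\psi}\wrd{\psi\to\chi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=(\phi,\psi)$ and fix $\delta$. We show that the pairs in question
are tame, using Lemma~\ref{lem:pairs}. For 1, from $a\in R$ and
$\hat\delta\le\hat\bot$ we get $a\to\hat\delta\le\hat\bot$.

For 2, let $u=\wrd{\xi_1}\cdots\wrd{\xi_n}$. The pair
$d=\hat\bot\to\hat\xi_1\to\dots\to\hat\xi_n\to\hat\delta$ is diagonal, so
$a\to\hat\chi\le a\to d$. That is,
\[
(a\to\hat\chi)\to a\to\hat\bot\to\hat\xi_1\to\dots\to\hat\xi_n\to\hat\delta
\ \in R.
\]
Move $\hat\bot$ to the front, and put the other premises in either of the
two required orders.

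For 3, we have
\[
\hat\eta\to a\ \le\ (a\to\hat\chi)\to\hat\eta\to\hat\chi
\ \le\ (a\to\hat\chi)\to\hat\bot\to\hat\delta.
\]
Permuting premises gives
$\hat\bot\le(\hat\eta\to a)\to(a\to\hat\chi)\to\hat\delta$. \qed
\end{proof}

We next choose a letter for padding words. Let $\tau=\bot\to\bot\to\bot$,
$\theta=\tau\to\tau$, and $o=\wrd\theta$. The pair $(\tau,\theta)$ has the
form $a\to b\to c$. Two uses of $\sC$ and transitivity therefore give
$(\tau,\theta)\le(\tau,\theta)$, which says that
$(\theta,\theta\to\theta)\in R$. Hence $\wrd{\theta\to\theta}\approx o$.

\begin{lemma}\label{lem:padding}
Write $\phi'$ for $\phi\to\theta$.
\begin{enumerate}
\item $\wrd\phi\wrd{\phi'}\approx\wrd{\phi'}\wrd\phi\approx
\wrd{\theta\to\phi}\wrd{\phi'}\approx o^2$.
\item If $v$ is a permutation of $u$, then $uo^2\approx vo^2$.
\item $\wrd{\theta\to\phi}\,o^4\approx\wrd\phi\,o^4$.
\end{enumerate}
\end{lemma}
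\begin{proof}
Item 1 follows from Lemma~\ref{lem:words}(2,3) with
$\psi=\chi=\eta=\theta$. For 2, it suffices to exchange two adjacent
letters. For any word $w$,
\begin{align*}
\wrd\phi\wrd\psi\,w\,o^2
&\approx\wrd\phi\wrd\psi\,w\,\wrd\phi\wrd{\phi'}
 \approx\wrd\psi\wrd\psi\,w\,\wrd\phi\wrd{\psi'}\\
&\approx\wrd\psi\wrd\phi\,w\,\wrd\phi\wrd{\phi'}
 \approx\wrd\psi\wrd\phi\,w\,o^2.
\end{align*}
The second step applies Lemma~\ref{lem:words}(2) to the first and last
letters, and the third applies it to the second and last letters. For 3,
item 1 gives
$\wrd{\theta\to\phi}o^2\approx\wrd{\theta\to\phi}\wrd{\phi'}\wrd\phi
\approx o^2\wrd\phi$. Append $o^2$ and use item 2. \qed
\end{proof}

It is important below that the padding in item 3 does not depend on $\phi$.

\paragraph{\textbf{The group}.}

Put $u\equiv v$ if $uo^m\approx vo^n$ for some $m,n$ such that these two
words have the same length. This is an equivalence relation, since padding
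can always be increased. Let $A$ be the set of its classes, and let
$h(\phi)$ be the class of $\wrd\phi$.

\begin{lemma}\label{lem:group}
Concatenation makes $A$ an Abelian group. The map $h$ is onto $A$, is
constant on each $\Ev(t)$, and satisfies $h(\phi\to\chi)=h(\chi)-h(\phi)$.
\end{lemma}
\begin{proof}
Clearly $u\equiv v$ implies $wu\equiv wv$. By Lemma~\ref{lem:padding}(2) we
have $uw\equiv wu$ for all $u,w$. So $\equiv$ is a congruence and $A$ is a
commutative monoid, which we write additively. The word $o$ is equivalent
to the empty word, so $h(\theta)=0$. By Lemma~\ref{lem:padding}(1), each
generator $h(\phi)$ has the inverse $h(\phi')$.

Lemmas~\ref{lem:words}(2) and~\ref{lem:padding}(3) give
$\wrd\phi\wrd{\phi\to\chi}\approx o\,\wrd{\theta\to\chi}\equiv\wrd\chi$,
which is the stated equation. Thus the image of $h$ is closed under
subtraction. As it generates $A$, it equals $A$. Constancy on $\Ev(t)$
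follows from Lemma~\ref{lem:words}(1). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:parity}]
Suppose first that $h(\bot)\notin 2A$. Then some linear functional on the
$\mathbb Z/2$-vector space $A/2A$ takes the value $1$ on the class of
$h(\bot)$. Composing it with $h$ gives a parity that grades $\Ev$.

Otherwise $h(\bot)=2h(\gamma)$ for some formula $\gamma$. We show that
$\bot$ loops, so that $\Ev$ is not conflict-free. We have
$\wrd\bot\equiv\wrd\gamma\,o\,\wrd\gamma\,o$. Hence, for all sufficiently
large $n$,
\begin{equation}\label{eq:double}
\wrd\bot\,o^{n+3}\approx\wrd\gamma\,o\,\wrd\gamma\,o\;o^n.
\end{equation}
Fix such an $n$ of the form $4k$ with $k\ge1$. Put
\[
\delta=(o^{n+3}\Rightarrow\bot),\qquad
\zeta=\theta\to\theta\to\delta=(o^{n+5}\Rightarrow\bot).
\]
By Lemma~\ref{lem:loop}(1), the formula $\zeta\to\delta$ loops. This
formula is $\wrd\zeta\,o^{n+3}\Rightarrow\bot$. Since $n+3\ge4$, we may
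apply Lemma~\ref{lem:padding}(3) $n+5$ times to obtain
$\wrd\zeta\,o^{n+3}\approx\wrd\bot\,o^{n+3}$. By \eqref{eq:double} and
Lemma~\ref{lem:loop}(2), the formula
$\wrd\gamma\,o\,\wrd\gamma\,o\;o^{4k}\Rightarrow\bot$ loops. Now $k+1$
applications of Lemma~\ref{lem:loop}(3) remove its premises, four at a
time. So $\bot$ loops. \qed
\end{proof}

\section{Conflict graphs}\label{sec:graphs}

Unless stated otherwise, graphs are finite, non-empty, undirected and
without loops.

\begin{definition}
A \emph{pattern} on a graph $G$ gives each vertex $u$ a finite set $L_u$ of
formulas so that, for every edge $uv$, one of $L_u,L_v$ contains the
negation of a member of the other. The graph $G$ is \emph{admissible} for
$\CS$ if, for some pattern on $G$ and some reasons $t_u$, the set
$\{[t_u]\phi\mid u\in G,\ \phi\in L_u\}$ is consistent in $\JTO_\CS$.
\end{definition}

Edgeless graphs are always admissible. If there is a homomorphism from $G$
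to an admissible graph, then $G$ is admissible, by pulling back the pattern
and the reasons. In other words, the admissible graphs are \emph{closed
under homomorphic preimages}.

\begin{theorem}[Balance]\label{thm:balance}
Let $\CS$ be appropriate, with $\sB$ and $\sC$ uniform. Let
$t_1,\dots,t_n$ be reasons and $t_{n+1}=t_1$. Suppose that for each
$k\le n$ either $\phi_k=\psi_k$ or one of $\phi_k,\psi_k$ is the negation
of the other, and that the second case occurs an odd number of times. Then
\[
\vdash_\CS\ \neg\bigwedge_{k=1}^n
\bigl([t_k]\phi_k\land[t_{k+1}]\psi_k\bigr).
\]
\end{theorem}
\begin{proof}
Otherwise the set $\Delta$ of these $2n$ assertions is consistent, and
$\Ev_\Delta$ is conflict-free. Its obligations include a formula and its
negation, so by Theorem~\ref{thm:parity} some parity $\pi$ grades it. Then
$\pi(\psi_k)=\pi(\phi_{k+1})$, with indices taken cyclically. Hence
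$\sum_k(\pi(\phi_k)+\pi(\psi_k))=0$, whereas by hypothesis this sum is $1$.
\qed
\end{proof}

For $n=1$ this is the axiom (no conflicts), and \eqref{eq:triangle} is an
instance with $n=3$. For $n=2$ we obtain
\begin{equation}\label{eq:overlap}
\vdash_\CS\ ([s]\chi\land[t]\chi)\to([s]\phi\to\langle t\rangle\phi).
\end{equation}
The consequent is the principle \emph{strong no conflicts}, which is
rejected in \cite{Gha21}. Under our hypotheses it holds for any two reasons
that share an obligation, whatever the subject of that obligation.

The proofs of Theorems~\ref{thm:parity} and~\ref{thm:balance} make no use
of time, knowledge or obligated factivity. They therefore apply also to
$\JNoC^-$, under the same hypotheses on $\CS$.

\begin{lemma}\label{lem:grade}
Let $\Delta$ be basic. A parity grades $\Ev_\Delta$ iff it is constant on
$\Ev_\Delta(t)$ for every $t$ that is a variable, a constant, or of the
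form $\ddagger s$.
\end{lemma}
\begin{proof}
Use induction on terms. If $\pi$ has the constant values $m$ on
$\Ev_\Delta(s)$ and $n$ on $\Ev_\Delta(t)$, then it has the constant value
$m+n$ on $\Ev_\Delta(s\cdot t)$. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\CS$ be appropriate, with $\sB$ and $\sC$ uniform.
\begin{enumerate}
\item If some parity grades $\Ev_\emptyset$, the admissible graphs are
exactly the bipartite graphs.
\item Otherwise $\JTO_\CS$ proves all formulas $\neg[t]\bot$ and
$[s]\phi\to\langle t\rangle\phi$, and the admissible graphs are exactly the
edgeless graphs.
\end{enumerate}
\end{theorem}
\begin{proof}
Let a consistent set $\Delta$ witness that a graph with an edge is
admissible. By Theorem~\ref{thm:parity}, some parity grades $\Ev_\Delta$.
Its values on the sets $L_u$ properly 2-color the non-isolated vertices. So
every admissible graph is bipartite.

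If $\pi$ grades $\Ev_\emptyset$, then by Lemma~\ref{lem:grade} it grades
$\Ev_\Delta$ for $\Delta=\{[x]p,[y]\neg p\}$ with $x\ne y$. By
Lemma~\ref{lem:consistent} the one-edge graph $K_2$ is admissible, and
hence so is every bipartite graph. This proves 1.

If $[t]\bot$ is consistent, then by Theorem~\ref{thm:parity} some parity
grades $\Ev_{\{[t]\bot\}}$, and therefore grades $\Ev_\emptyset$. So in
case 2 every $\neg[t]\bot$ is provable. The rest follows because $[s]\phi$
and $[t]\neg\phi$ yield $[t\cdot s]\bot$. \qed
\end{proof}

For the specifications $\CS_\Sigma$ the two cases are told apart by
counting. Call a scheme \emph{even} if each atom occurs in it an even
number of times. Occurrences of $\bot$ are not restricted.

\begin{corollary}\label{cor:even}
Let $\sB,\sC\in\Sigma$. If every scheme in $\Sigma$ is even, the graphs
admissible for $\CS_\Sigma$ are the bipartite graphs. Otherwise they are
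the edgeless graphs.
\end{corollary}
\begin{proof}
Let all schemes be even. Choose $\pi$ arbitrarily on atoms, put
$\pi([t]\phi)=\pi(\phi)$, and give the other prime formulas the value $0$.
Then $\pi$ vanishes on each $\Ev_\emptyset(\ddagger t)$. Its value on an
instance of $\sigma$ is the number of occurrences of $\bot$ in $\sigma$,
modulo two. Each constant other than the $c_\sigma$ justifies at most one
formula. So $\pi$ grades $\Ev_\emptyset$ by Lemma~\ref{lem:grade}.

If $p$ occurs an odd number of times in $\sigma\in\Sigma$, then every
parity distinguishes $\sigma$ from the result of substituting $\neg p$ for
$p$ in it. Both belong to $\Ev_\emptyset(c_\sigma)$. \qed
\end{proof}

For example, $\sB$, $\sC$, $\sI$, contraposition, $\neg\neg p\to p$ and
$p\to q\to q\to p$ can all be uniform while conflicts remain possible.
Adding to $\Sigma$ any one of contraction $(p\to p\to q)\to p\to q$, mingle
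$p\to p\to p$, or weakening $p\to q\to p$ excludes all conflicts.

\begin{corollary}\label{cor:linear}
Let $\Sigma$ be a set of even schemes containing $\sB$ and $\sC$. Let
$\phi_1,\dots,\phi_n$ be propositional, and let $x_1,\dots,x_n$ be
variables, not necessarily distinct. Then $\{[x_k]\phi_k\mid k\le n\}$ is
consistent for $\CS_\Sigma$ iff $\phi_1\land\dots\land\phi_n$ is
satisfiable or the linear system
\[
\pi(\phi_k)=\pi(\phi_l)\qquad(\text{for all $k,l$ with $x_k=x_l$})
\]
in the unknowns $\pi(p)$, $p$ an atom, has a solution over $\mathbb Z/2$.
\end{corollary}
\begin{proof}
Call the set $\Delta$. Necessity follows from Lemma~\ref{lem:consistent}
and Theorem~\ref{thm:parity}. Conversely, a solution of the system extends,
as in the preceding proof, to a parity that grades $\Ev_\Delta$. If instead
the conjunction is satisfiable, use a satisfying valuation at all times in
the first evaluation of Lemma~\ref{lem:consistent}. By induction on $t$,
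every member of $\Ev_\Delta(t)$ is then true. In both cases $\Ev_\Delta$ is
conflict-free. \qed
\end{proof}

\section{Weaker constant specifications}\label{sec:weak}

Given a graph $G$, orient its edges, and choose distinct atoms $p_e$ for
the edges and distinct variables $x_u$ for the vertices. Let $\Delta_G$
consist of $[x_u]p_e$ and $[x_v]\neg p_e$ for each edge $e$ from $u$ to
$v$. This set is basic, and if it is consistent then $G$ is admissible.

\paragraph{\textbf{Both schemes are needed}.}

We show that neither $\sB$ nor $\sC$ restricts conflict graphs without the
other, even in the presence of $\sI$.

\begin{theorem}\label{thm:both}
If $\Sigma\subseteq\{\sB,\sI\}$ or $\Sigma\subseteq\{\sC,\sI\}$, then every
graph is admissible for $\CS_\Sigma$.
\end{theorem}
\begin{proof}
Here all pairs are pairs of propositional formulas. A pair is
\emph{indecomposable} if it is not of the form $a\to b$. A \emph{literal
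pair} consists of two literals on distinct atoms. It suffices to find a set
$Q$ of pairs that
\begin{itemize}
\item contains all diagonal pairs, all literal pairs, and all results of
substituting pairs for the atoms of $\sI$ and of $\sB$ (respectively, of
$\sI$ and of $\sC$);
\item is closed under modus ponens;
\item contains no pair $(\phi,\neg\phi)$.
\end{itemize}
To see this, define a translation ${}^*$ that fixes atoms and $\bot$,
commutes with $\to$, satisfies $([t]\phi)^*=\phi^*$, and sends the other
prime formulas to $\bot$. By induction on $t$, we have
$(\phi^*,\psi^*)\in Q$ whenever $\phi,\psi\in\Ev_{\Delta_G}(t)$. In
particular, variables give diagonal or literal pairs, and terms
$\ddagger s$ give instances of $\sI$. So $\Ev_{\Delta_G}$ is conflict-free,
and Lemma~\ref{lem:consistent} applies.

\smallskip
\emph{The case of $\sB$.} Consider the following matrix, in which $\ve$ and
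$\vt$ are designated.
\[
\begin{array}{c|ccc}
\to&\ve&\vf&\vt\\\hline
\ve&\ve&\vf&\vt\\
\vf&\vf&\vt&\vt\\
\vt&\vf&\vf&\vt
\end{array}
\]
The value $x\to y$ is designated iff $y\in\{x,\vt\}$. So $\sI$ is valid and
modus ponens preserves designation. For $\sB$ we must show that
$w=(x\to y)\to(x\to z)$ equals $y\to z$ or $\vt$. If $z=\vt$, then $w=\vt$.
If $x=\ve$, then $w=y\to z$. In the remaining cases $x\to z\ne\ve$, so
$w\in\{\vf,\vt\}$. Then either $y\ne z$ and $y\to z=\vf$, or $y=z$ and
$w=\vt$.

Give an indecomposable pair the value $\vf$ if it has the form
$(\phi,\phi\to\chi)$, and the value $\ve$ otherwise. Extend this to all
pairs by the matrix, and let $Q$ consist of the pairs with designated
values. Diagonal and literal pairs have the value $\ve$.

No pair $(\phi,\phi\to\chi)$ has the value $\ve$. This is clear if $\phi$
is not an implication. If $\phi=\phi_1\to\phi_2$, the pair equals
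$(\phi_1,\phi_1\to\phi_2)\to(\phi_2,\chi)$, and the claim follows by
induction, since $x\to y=\ve$ only for $x=y=\ve$. Finally,
$(\phi,\neg\phi)$ is either indecomposable with the value $\vf$, or equals
$(\phi_1,\phi_1\to\phi_2)\to(\phi_2,\bot)$. In the second case its value is
$x\to\ve$ with $x\neq\ve$, which is again $\vf$.

\smallskip
\emph{The case of $\sC$.} Each pair is uniquely of the form
$a_1\to\dots\to a_n\to z$ with $z$ indecomposable. We call $z$ its
\emph{tail}, and regard its \emph{premises} $a_1,\dots,a_n$ as a multiset.
Let $Q$ be the least set that contains the diagonal and literal pairs and
obeys the following rule.
\begin{quote}
If $f$ has tail $z$ and premises $M+N$, and all members of $N$ are in $Q$,
then every pair with tail $z$ and premises $\{f\}+M$ is in $Q$.
\end{quote}
Taking $N$ empty gives the instances of $\sI$ and $\sC$. Membership in $Q$
does not depend on the order of premises.

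We claim that deleting from $q\in Q$ any multiset $D$ of premises that
belong to $Q$ leaves a member of $Q$. This gives closure under modus
ponens. The proof is by induction on the size of $q$. Deleting premises
from a diagonal or literal pair leaves that pair or a diagonal one. Let $q$
come from the rule. If $f$ is not deleted, apply the rule with $M-D$ and
$N+D$. If $D=\{f\}+D'$, then $f\in Q$, and the result is obtained, up to
order, by deleting $N+D'$ from the smaller pair $f$. This proves the claim.

Suppose that $(\phi,\neg\phi)\in Q$, and let $V$ be the set of atoms of
$\phi$. Put $\mu(\psi)=1$ if every atom of $V$ occurs in $\psi$, and
$\mu(\psi)=0$ otherwise. For $\psi=\psi_1\to\dots\to\psi_n\to\xi$, where
$n\ge0$ and $\xi$ is an atom or $\bot$, define
\[
\lambda(\psi)=\mu(\psi)+\lambda(\psi_1)+\dots+\lambda(\psi_n)\pmod 2.
\]
We show, by induction on the generation of $Q$, that $\lambda$ agrees on
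the two coordinates of each $q\in Q$ whose atoms all lie in $V$. Diagonal
pairs are trivial. For a literal pair we have $|V|\ge2$, so both values are
$0$. Let $q$ come from the rule, and fix a coordinate. In this coordinate
$q$ and $f$ have the same atoms, so their $\mu$-values cancel in the
computation of $\lambda$. The contributions of $M$ and of the tail each
occur twice, and cancel as well. What remains is the sum of the
$\lambda$-values of the members of $N$ in that coordinate. By the induction
hypothesis this sum is the same for both coordinates.

It follows that $\lambda(\phi)=\lambda(\neg\phi)$. But
$\lambda(\neg\phi)=1+\lambda(\phi)$ by definition, a contradiction. \qed
\end{proof}

\paragraph{\textbf{Arbitrary appropriate specifications}.}

Without uniformity, closure under homomorphic preimages is the only
constraint. For instance, the 3-colorable graphs and the triangle-free
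graphs both occur as classes of admissible graphs.

\begin{theorem}\label{thm:universal}
A class $\Kl$ of graphs is the class of admissible graphs of some
appropriate constant specification iff it is non-empty and closed under
homomorphic preimages.
\end{theorem}
\begin{proof}
Necessity was noted in Section~\ref{sec:graphs}. Conversely, such a class
$\Kl$ contains all edgeless graphs. If it contains no others, use
Corollary~\ref{cor:even}. So assume that $K_2\in\Kl$.

Divide the atoms into two infinite parts. Consider the countably many
patterns $P=(L_u)_{u\in G}$ on graphs $G\notin\Kl$ with vertices in
$\mathbb N$. Give them distinct constants $c_P$, leaving infinitely many
unused. Give them also distinct atoms $m_P$ from the first part, with $m_P$
not occurring in $P$. List $\bigcup_u L_u\times L_u$ as
$(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$, put $\alpha_0=\beta_0=\bot$,
and for $0\le k\le n$ let
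\[
S^P_k=\{\alpha_k\to\dots\to\alpha_n\to m_P,\ \
\beta_k\to\dots\to\beta_n\to\neg m_P\}.
\]
The members of $S^P_0$ are tautologies. Let $\CS$ be the appropriate
closure of the set of all $[c_P]\phi$ with $\phi\in S^P_0$.

Let $G\notin\Kl$, and assume $[t_u]\phi$ for all $\phi\in L_u$, where $P$
is a pattern on $G$. Since $G$ has an edge, $[s]\bot$ follows for some $s$.
Choose $u_k$ with $\alpha_k,\beta_k\in L_{u_k}$. Applying $c_P$
successively to $s,t_{u_1},\dots,t_{u_n}$ gives a reason for both $m_P$ and
$\neg m_P$. So $G$ is not admissible.

Now let $H\in\Kl$. Form $\Delta_H$ with atoms from the second part, and put
$\Ev=\Ev_{\Delta_H}$. The non-empty sets $\Ev(x_u)$, the sets
$\Ev(\ddagger t)$ and the sets $S^P_k$ are pairwise disjoint. Indeed, a
member of $S^P_k$ determines $P$ by its ending and $k$ by its number of
premises, and $m_P$ occurs in its consequent but not in its antecedent.
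Call these sets \emph{main blocks}, and make each remaining formula a block
by itself. Let $X$ be the infinite graph on all blocks that joins the block
of $\phi$ to the block of $\neg\phi$, for every $\phi$.

The formulas fall into rays $\phi,\neg\phi,\neg\neg\phi,\dots$, where
$\phi$ is not a negation. The only negations in main blocks are the
formulas $\neg p_e$ and $\neg[t]\bot$, and no assertion $[t]\phi$ lies in a
main block. So the ray of $p_e$ meets main blocks only in its first two
members, and every other ray has at most one member in a main block. Thus
$X$ consists of the non-isolated part of $H$ with paths attached, together
with components that are trees. In particular $X$ has no loops, and it maps
homomorphically to $H$ or to $K_2$. Hence no graph outside $\Kl$ maps to
$X$.

We prove by induction on $t$ that $\Ev(t)$ lies within one block, and that
if $\Ev(t)=S^P_k$, then $\alpha_j$ and $\beta_j$ share a block for each
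$j<k$. This is clear unless the term is an application $s\cdot t$ and
$\Ev(s\cdot t)$ has at least two members. In that case $\Ev(s)$ contains
two implications with different consequents whose antecedents are in
$\Ev(t)$. The block containing $\Ev(s)$ is not of the form $\Ev(x_u)$,
where every consequent is $\bot$. Nor is it of the form $\Ev(\ddagger r)$,
since $\Ev(t)$ cannot contain two different assertions $[r]\phi$. So
$\Ev(s)=S^P_k$ for some $P$ and $k$, and $\alpha_k,\beta_k\in\Ev(t)$. If
$k<n$, then $\Ev(s\cdot t)=S^P_{k+1}$ and the claim holds. If $k=n$, then
each set $L_u$ of $P$ lies within one block. This gives a homomorphism from
the graph of $P$ to $X$, which is impossible.

As $X$ has no loops, $\Ev$ is conflict-free, and $H$ is admissible. \qed
\end{proof}

\section{The Protagoras paradox}\label{sec:protagoras}

Euathlus has agreed to pay his teacher Protagoras on winning his first
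case. He takes no cases, and Protagoras sues him. If Euathlus wins, the
agreement requires a payment that the verdict does not. In \cite{Gha21} a
verdict for Euathlus merely fails to make payment obligatory, so the two
reasons do not conflict in our sense. We consider what happens if the
verdict \emph{forbids} payment. Let $i$ be Euathlus, let the specification
be $\CS_{\{\sB,\sC,\sI\}}$, and let the variables $\mathtt a$ and
$\mathtt v$ stand for the agreement and the verdict.

\paragraph{\textbf{Two reasons}.}

By Corollary~\ref{cor:linear}, the assertions $[\mathtt a]\mathtt{pay}$ and
$[\mathtt v]\neg\mathtt{pay}$ are consistent. So distinguishing the reasons
removes the contradiction in this stronger form of the case as well, even
though every axiom has a reason. Now suppose that the agreement and the
verdict both require Euathlus to appear in court:
\[
[\mathtt a]\mathtt{pay},\quad[\mathtt a]\mathtt{appear},\qquad
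[\mathtt v]\neg\mathtt{pay},\quad[\mathtt v]\mathtt{appear}.
\]
By \eqref{eq:overlap} this set is inconsistent. A clause on which the two
sources agree has restored the contradiction.

\paragraph{\textbf{Three reasons}.}

Suppose instead that the agreement requires Euathlus to pay and to practice
law, and that the verdict forbids him to pay and requires him to appear. He
has also made a vow $\mathtt w$ neither to appear nor to practice:
\[
[\mathtt a]\mathtt{pay},\ [\mathtt a]\mathtt{practice},\qquad
[\mathtt v]\neg\mathtt{pay},\ [\mathtt v]\mathtt{appear},\qquad
[\mathtt w]\neg\mathtt{appear},\ [\mathtt w]\neg\mathtt{practice}.
\]
Each of the three reasons can be obeyed. The system of
Corollary~\ref{cor:linear} is
\[
\pi(\mathtt{pay})=\pi(\mathtt{practice}),\qquad
\pi(\mathtt{pay})+1=\pi(\mathtt{appear}),\qquad
\pi(\mathtt{appear})=\pi(\mathtt{practice}).
\]
It has no solution, although any two of its equations do. Hence any five of
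the six assertions are consistent, but all six cannot hold at one moment.
For this specification, naming the sources of jointly unsatisfiable
obligations restores consistency only if those sources fall into two
parties, with every shared obligation inside a party and every conflict
between the two.

\end{document}
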